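# SUCCESSIVE SUBSPACE CORRECTION: COTANGENT BOUNDS AND CIRCULANT WORST CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the successive subspace correction method for symmetric positive definite problems, with $J\ge3$ subspaces visited in a fixed order and with convergent symmetric subspace solvers. The spectrum of the associated additive operator is assumed to lie in $[K_0^{-1},\Lambda]$. No strengthened Cauchy–Schwarz inequality is assumed. It is shown that $n$ sweeps multiply the energy norm of the error by at most $31(1+\frac n{2\tau})e^{-n/(2\tau)}$, where $\tau$ is given explicitly by a sum of cotangents.

For exact solvers relaxed by $\omega\in(0,2)$, and for $J\omega/\lfloor J/2\rfloor\le\Lambda\le J\omega$ and $K_0\Lambda\ge3$, the number $\tau$ exceeds the true worst-case time constant by at most $5\Lambda/(4(2-\omega))$. This additive error depends on neither $K_0$ nor $J$. For direct decompositions, the set of all possible nonzero eigenvalues of the error operator is determined exactly. In particular, the worst-case convergence factor of block Gauss–Seidel and block SOR is attained in an explicit one-parameter family of circulant problems.

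**Key words.** circulant matrices, Gauss–Seidel, multiplicative Schwarz, SOR, space decomposition, subspace correction

**AMS subject classifications.** 65F10, 65N55, 15A60

## 1. Introduction

We are concerned with the iterative solution of

$$Au=f,\tag{1.1}$$

with $A$ symmetric positive definite (SPD) on a space $\mathcal V$ of finite dimension. Given a decomposition $\mathcal V=\sum_{j=1}^J\mathcal V_j$, the successive subspace correction (SSC) method corrects the current approximation in each $\mathcal V_j$ in turn. One sweep multiplies the error by an operator $E_J=(I-T_J)\cdots(I-T_1)$. The main theorem of Xu [15, Theorem 4.4] states that

$$\|E_J\|_A^2\le1-\frac{2-\omega_1}{K_0(1+K_1)^2}.\tag{1.2}$$

Here $\omega_1<2$ bounds the individual $T_j$, $K_0^{-1}$ is a lower bound for the additive operator $T=\sum_jT_j$, and $K_1$ is the constant in a strengthened Cauchy–Schwarz inequality.

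The identity of Xu and Zikatanov [16] later gave $\|E_J\|_A$ exactly, in terms of a variational quantity that has to be estimated for each decomposition. In another direction, Oswald [8] and Griebel and Oswald [5] replaced $K_1$ by an upper bound $\Lambda$ for $T$, which may be much smaller than $K_1$. Their estimate has the form

$$\|E_J\|_A^2\le1-\frac{2-\omega_1}{K_0\big(1+\frac12\lfloor\log_22J\rfloor\Lambda\big)^2}.\tag{1.3}$$

The logarithm cannot be removed [8]. Refinements for one-dimensional subspaces are given in [9], [13], [18]. For general $\Lambda$, these explicit estimates locate the worst case at best to within a constant factor.

The aim of this paper is to find the rate that is actually implied by $K_0$, $\Lambda$, $\omega_1$ and $J$. We assume $J\ge3$ and, without loss of generality, $\Lambda\le J\omega_1$. There are three main results.

(1) For arbitrary decompositions and SPD subspace solvers with $\omega_1<2$,

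$$\|E_J^n\|_A\le31\Big(1+\frac n{2\tau}\Big)e^{-n/(2\tau)},\qquad\tau=\frac{K_0\Gamma+2\Lambda}{4(2-\omega_1)},\tag{1.4}$$

with an explicit number $\Gamma$ (Theorem 3.3). For example, if the solvers are exact up to the relaxation factor $\omega_1$, and $p=J\omega_1/\Lambda$ is an integer not exceeding $J/2$, then

$$\Gamma=(2-\omega_1)^2+\Big(\frac\Lambda J\sum_{k=1}^p\cot\frac{k\pi}J\Big)^2.$$

(2) Suppose that $p\le\lfloor J/2\rfloor$ and $K_0\Lambda\ge3$, where $p$ need not be an integer. For relaxed exact solvers, (1.4) becomes false if $\tau$ is lowered by more than $5\Lambda/(4(2-\omega_1))$. The coefficient of $K_0$ is therefore the best possible for each such $J$, $\Lambda$ and $\omega_1$. The same holds for general solvers under an explicit condition, which is met for large $J$ when $\Lambda>2\omega_1$ (Theorem 4.3).

(3) For direct decompositions, we find all nonzero numbers that can occur as eigenvalues of $E_J$. For relaxed exact solvers this gives the worst-case spectral radius with no error term (Theorem 4.5).

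We also estimate a single sweep (Theorem 3.2). For fixed $\Lambda>2\omega_1$ and $K_0\ge3/\Lambda$, that estimate is asymptotically exact as $J\to\infty$. Its leading constant improves that of (1.3) by the factor $(\pi/\ln2)^2\approx20.5$, and that of Sun and Ye [13] by the factor $4$.

The idea is to treat the corrections as periodic events in time and to expand the error in harmonics of the sweep. The $k$th harmonic enters with the weight $\cot(k\pi/J)$. The number $\Lambda$ limits the contribution of each harmonic, and $\omega_1$ limits their total. The worst case is reached by filling the lowest harmonics first, and a circulant problem realizes this choice.

We do not determine the best constant for a single sweep at finite $J$, nor the best coefficient of $K_0$ for overlapping decompositions outside the range in (2). Estimates that use further information, such as $K_1$ or the dimension of $\mathcal V$ [9], [18], can be better on particular problems. Random orderings (see [10]) are not considered.

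Section 2 collects notation and algebraic identities. The upper bounds are proved in §3 and the extremal problems are constructed in §4. Section 5 applies the theory to Gauss–Seidel and SOR.

## 2. Preliminaries

All spaces are complexified when necessary, and $i=\sqrt{-1}$. We write $\rho(\cdot)$ for the spectral radius, $x_+=\max(x,0)$, and $\epsilon=e^{2\pi i/J}$. Inequalities between self-adjoint operators refer to their quadratic forms. Series over the integers are limits of symmetric partial sums.

### 2.1. The method and the assumptions

Let $Q_j$ and $P_j$ be the projections onto $\mathcal V_j$ that are orthogonal for $(\cdot,\cdot)$ and for $(\cdot,\cdot)_A=(A\cdot,\cdot)$, respectively. Let $A_j=Q_jA|_{\mathcal V_j}$, and let the subspace solver $R_j$ be an SPD operator on $\mathcal V_j$. A sweep of the SSC method performs the updates

$$u\leftarrow u+R_jQ_j(f-Au),\qquad j=1,\dots,J.$$

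Put $T_j=R_jA_jP_j$, $T=\sum_jT_j$, $E_0=I$ and $E_j=(I-T_j)E_{j-1}$. After $n$ sweeps the error has been multiplied by $E_J^n$.

Throughout the paper,

$$J\ge3,\qquad0\le\omega_0\le\omega_1<2,\qquad0<K_0^{-1}\le\Lambda\le J\omega_1.$$

We call a method *admissible* for these parameters if

$$\operatorname{spec}(T)\subset[K_0^{-1},\Lambda],\qquad\operatorname{spec}(R_jA_j)\subset[\omega_0,\omega_1]\quad(1\le j\le J).\tag{2.1}$$

The lower bound on $T$ is equivalent to the stable decomposition property that defines $K_0$ in [15]. Since $T\le J\omega_1I$ always holds, the restriction on $\Lambda$ costs nothing. One may always take $\omega_0=0$. The case $\omega_0=\omega_1=\omega$ is that of *relaxed exact solvers*, $R_j=\omega A_j^{-1}$.

We abbreviate

$$h=2-\omega_1,\qquad\lambda=K_0^{-1},\qquad\kappa=K_0\Lambda\ge1.$$

The *time constant* of a convergent method is

$$\tau_E=-\frac1{2\ln\rho(E_J)},$$

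with $\tau_E=0$ if $\rho(E_J)=0$. Asymptotically, it is the number of sweeps needed to divide the squared error by $e$.

### 2.2. The product space

Give $\mathcal W=\mathcal V_1\times\dots\times\mathcal V_J$ the inner product $\langle x,y\rangle=\sum_j(R_j^{-1}x_j,y_j)$, with norm $\|\cdot\|$, and give $\mathcal V$ the inner product $(\cdot,\cdot)_A$. The map $\Pi x=\sum_jx_j$ has the adjoint $\Pi^*v=(T_jv)_j$, so that $T=\Pi\Pi^*$.

The operator $G=\Pi^*\Pi$ has blocks $G_{jl}=T_j|_{\mathcal V_l}$. Write $G=D+L+L^*$, where $D=\operatorname{diag}(R_jA_j)$ and $L$ is strictly lower triangular, and set $H=2I-D$. By (2.1),

$$0\le G\le\Lambda I,\qquad\omega_0I\le D\le\omega_1I,\qquad H\ge hI,\qquad\|v\|_A^2\le K_0\|\Pi^*v\|^2.\tag{2.2}$$

**LEMMA 2.1.** *For $v\in\mathcal V$, define $w\in\mathcal W$ by $w_j=T_jE_{j-1}v$. Then*

$$(I+L)w=\Pi^*v,\qquad v-E_Jv=\Pi w,\qquad\Pi^*(v+E_Jv)=(H+L-L^*)w,\tag{2.3}$$

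$$\|E_{j-1}v\|_A^2-\|E_jv\|_A^2=(R_j^{-1}(Hw)_j,w_j).\tag{2.4}$$

*Proof.* We have $E_jv=v-\sum_{l\le j}w_l$, which gives the first two identities. It follows that $\Pi^*(v+E_Jv)=2(I+L)w-Gw$, and this is the third. Since $(E_{j-1}v,w_j)_A=(R_j^{-1}w_j,w_j)$, the left side of (2.4) equals $2(R_j^{-1}w_j,w_j)-(A_jw_j,w_j)$. □

### 2.3. Harmonics of a sweep

Let $t_j=(j-\frac12)/J$. For real $\theta$, define

$$U_\theta=\operatorname{diag}(e^{2\pi i\theta t_j}),\qquad G_\theta=U_\theta GU_\theta^*.$$

The $(j,l)$ block of $G_\theta$ is $e^{2\pi i\theta(j-l)/J}G_{jl}$. Hence $G_{\theta+J}=G_\theta$ and

$$0\le G_\theta\le\Lambda I,\qquad\frac1J\sum_{k=0}^{J-1}G_{\theta+k}=D.\tag{2.5}$$

We shall need the self-adjoint operators

$$C=\frac1J\sum_{k=1}^{J-1}\cot\frac{k\pi}J\;G_k,\qquad\hat C=\frac1J\sum_{k=1}^J\cot\frac{(2k-1)\pi}{2J}\;G_{k-1/2}.$$

**LEMMA 2.2.** *Let $\zeta\ne0$ and $z=\zeta^J\ne1$. Then $z$ is an eigenvalue of $E_J$ if and only if the operator*

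$$I-\frac1J\sum_{k=0}^{J-1}\frac{G_k}{1-\epsilon^k\zeta}\tag{2.6}$$

*is singular. Moreover, $L-L^*=-i\hat C$.*

*Proof.* By (2.3), $I-E_J=\Pi(I+L)^{-1}\Pi^*$. This operator has the same nonzero eigenvalues as $(I+L)^{-1}G$. Thus $z$ is an eigenvalue of $E_J$ exactly when $I+L-G/(1-z)$ is singular.

With $X=\operatorname{diag}(\zeta^j)$, we have

$$X^{-1}\Big(\frac G{1-z}-L\Big)X=\frac1J\sum_{k=0}^{J-1}\frac{G_k}{1-\epsilon^k\zeta}.\tag{2.7}$$

Indeed, the $(j,l)$ block of either side is $\zeta^mG_{jl}/(1-z)$, where $0\le m<J$ and $m\equiv l-j\pmod J$. For the right side this follows from

$$\frac1{1-\epsilon^k\zeta}=\frac1{1-z}\sum_{m=0}^{J-1}\epsilon^{km}\zeta^m.$$

This proves the first assertion.

Now take $\zeta=e^{-\pi i/J}$, so that $z=-1$ and $XG_kX^{-1}=G_{k-1/2}$. Using $(1-e^{i\alpha})^{-1}=\frac12(1+i\cot\frac\alpha2)$ and (2.5), we obtain from (2.7) that $G-2L=D+i\hat C$. This is the second assertion. □

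**LEMMA 2.3.** *Let $|\operatorname{Im}\xi|\le\pi$, $\xi_k=\xi+2\pi ik$, and $r_k=(\pi ik\xi_k)^{-1}$ for $k\ne0$. Then*

$$\frac2{\xi_k}=\frac1{\pi ik}-\xi r_k,\qquad\sum_{k\ne0}|r_k|\le\frac14,\qquad\sum_{k\ne0}|\xi_k|^{-2}\le\frac14.\tag{2.8}$$

*For every $J$-periodic sequence $a_k$ of numbers or operators,*

$$\sum_{k\ne0}\frac{a_k}{\pi k}=\frac1J\sum_{k=1}^{J-1}a_k\cot\frac{k\pi}J.\tag{2.9}$$

*Proof.* The identity in (2.8) is immediate. For $k\ge1$ and $q=1,2$, convexity gives

$$|\xi_k|^{-q}+|\xi_{-k}|^{-q}\le(\pi(2k-1))^{-q}+(\pi(2k+1))^{-q}.$$

The two sums are therefore bounded, respectively, by

$$\frac4{\pi^2}\sum_{k\ge1}\frac1{4k^2-1}=\frac2{\pi^2}\qquad\text{and}\qquad\frac2{\pi^2}\sum_{k\ge1}\frac1{(2k-1)^2}=\frac14.$$

For (2.9), sum over each residue class modulo $J$ and use the partial fraction expansion of the cotangent. □

**Bibliographic comments.** The framework and the energy identity (2.4) come from [2], [15]. The interpretation of SSC as a block iteration for the semidefinite operator $G$ is found in Griebel [4] and in [5]. The formula $L-L^*=-i\hat C$ is the skew-circulant expansion of the sign matrix, which Mathias [7] used to study triangular truncation.

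## 3. Convergence theory

The parameter that takes the place of $K_1$ is defined as follows. Put $p=J\omega_1/\Lambda\ge1$, $m=\lceil p\rceil$ and $\nu=\lfloor J/2\rfloor$. For $1\le k\le\nu$, let

$$\gamma_k=\Lambda\min\{1,(p-k+1)_+\},\qquad c_k=\cot\frac{k\pi}J.$$

Thus the $\gamma_k$ are obtained by handing out the amount $J\omega_1$ in portions of at most $\Lambda$, starting at $k=1$. Let $\mu=c_m$ if $m\le\nu$, and $\mu=0$ otherwise. Define

$$s=\frac1J\sum_{k=1}^\nu\gamma_kc_k,\qquad\Gamma=h^2+s^2+(\omega_1-\omega_0)(h-\mu s)_+.\tag{3.1}$$

The last term of $\Gamma$ is at most $1$, and it vanishes for relaxed exact solvers. The numbers $\hat\mu$, $\hat s$, $\hat\Gamma$ are defined in the same way, with $\hat c_k=\cot\frac{(2k-1)\pi}{2J}$ in place of $c_k$.

### 3.1. Fundamental estimates

Both theorems of this section depend on the following lemma.

**LEMMA 3.1.** *For an admissible method and all $w\in\mathcal W$,*

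$$\|(H-iC)w\|^2\le\frac\Gamma h\langle Hw,w\rangle,\qquad\|(H-i\hat C)w\|^2\le\frac{\hat\Gamma}h\langle Hw,w\rangle.$$

*Proof.* Pairing opposite cotangents gives $C=J^{-1}\sum_{k=1}^\nu c_k(G_k-G_{-k})$. The $c_k$ are nonnegative and decreasing, so the definitions of $\gamma_k$ and $\mu$ imply

$$s=\mu\omega_1+\frac\Lambda J\sum_{k=1}^\nu(c_k-\mu)_+.$$

Let $Y=\omega_1I-D$. By (2.5),

$$\pm C\le\frac1J\sum_{k=1}^\nu c_kG_{\pm k}\le\mu D+\frac\Lambda J\sum_{k=1}^\nu(c_k-\mu)_+I=sI-\mu Y=:Z.$$

Hence $0\le Z\le sI$ and $|\langle Cx,y\rangle|^2\le\langle Zx,x\rangle\langle Zy,y\rangle$ for all $x,y$. Taking the supremum over unit vectors $y$ yields $C^2\le sZ$.

Since $H=hI+Y$ and $0\le Y\le(\omega_1-\omega_0)I$, we obtain

$$(H-iC)H^{-1}(H+iC)=H+CH^{-1}C\le\frac{(h^2+s^2)I+(h-\mu s)Y}h\le\frac\Gamma hI.$$

Thus $\|(H-iC)H^{-1/2}\|^2\le\Gamma/h$, which is the first inequality. The same argument applies to

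$$\hat C=\frac1J\sum_{k=1}^\nu\hat c_k\big(G_{k-1/2}-G_{-(k-1/2)}\big).\qquad\square$$

We begin with a single sweep.

**THEOREM 3.2.** *Every admissible method satisfies*

$$\|E_J\|_A^2\le1-\frac1{\hat\tau+\frac12},\qquad\hat\tau=\frac{K_0\hat\Gamma+\Lambda}{4(2-\omega_1)}.$$

*Proof.* Let $v,w$ be as in Lemma 2.1, and let $\Delta=\|v\|_A^2-\|E_Jv\|_A^2=\langle Hw,w\rangle$. The parallelogram law, (2.2), (2.3), and Lemmas 2.2 and 3.1 give

$$\begin{aligned}4\|v\|_A^2-2\Delta&=\|v+E_Jv\|_A^2+\|v-E_Jv\|_A^2\\&\le K_0\|(H-i\hat C)w\|^2+\Lambda\|w\|^2\le4\hat\tau\Delta.\qquad\square\end{aligned}$$

The slowest single sweep cannot in general be repeated indefinitely. Our main theorem shows that the long-run rate is governed by $s$ instead of the larger number $\hat s$.

**THEOREM 3.3 (Main theorem).** *Let $\Gamma$ be given by* (3.1) *and let*

$$\tau=\frac{K_0\Gamma+2\Lambda}{4(2-\omega_1)}.$$

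*Every admissible method satisfies $\tau_E\le\tau$ and*

$$\|E_J^n\|_A\le31\Big(1+\frac n{2\tau}\Big)e^{-n/(2\tau)},\qquad n=1,2,\dots.\tag{3.2}$$

*Proof.* We first record two lower bounds for $\tau$. We have $\Gamma\ge h^2+s^2$, and $s\ge\frac\Lambda J\cot\frac\pi J\ge\Lambda/(3\sqrt3)$ because $J\ge3$. The arithmetic–geometric mean inequality then gives

$$\tau\ge\sqrt{\kappa/2}\ge\frac1{\sqrt2},\qquad\tau\ge\frac{K_0s}2\ge\frac\kappa{6\sqrt3}.\tag{3.3}$$

By Theorem 3.2, $\rho=\rho(E_J)<1$. Fix $v^0$ with $\|v^0\|_A=1$, and fix $\delta$ with

$$0<\delta<1/\tau,\qquad e^\delta\rho^2<1.\tag{3.4}$$

*Step 1. A weighted energy identity.* Let $w_j^n=T_jE_{j-1}E_J^nv^0$ for $n\ge0$, and regard this correction as made at time $n+t_j$. Let $\Delta_j^n\ge0$ be the corresponding loss of energy (2.4). The error at time $t\ge0$ is the step function

$$v(t)=v^0-\sum_{n+t_j\le t}w_j^n.$$

In particular, $v(n)=E_J^nv^0$. By (3.4), $e^{\delta t/2}v(t)$ decays exponentially. Consequently,

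$$v(t)=\sum_{n+t_j>t}w_j^n,\qquad\|v(t)\|_A^2=\sum_{n+t_j>t}\Delta_j^n.\tag{3.5}$$

Define

$$\Sigma=\sum_{n,j}e^{\delta(n+t_j)}\Delta_j^n,\qquad F=\int_0^\infty e^{\delta t}\|v(t)\|_A^2\,dt.$$

Both are finite. Multiplying the second identity in (3.5) by $\delta e^{\delta t}$ and integrating gives

$$\Sigma=1+\delta F.\tag{3.6}$$

*Step 2. Passage to harmonics.* For $\operatorname{Re}\xi=-\delta/2$, set

$$\tilde v(\xi)=\int_0^\infty e^{-\xi t}v(t)\,dt,\qquad\tilde w(\xi)_j=\sum_{n\ge0}e^{-\xi(n+t_j)}w_j^n.$$

From now on $\xi=-\delta/2+i\phi$ with $|\phi|\le\pi$, and $\tilde w=\tilde w(\xi)$. Note that $|\xi|<4$ by (3.3), and that $\tilde w(\xi_k)=U_k^*\tilde w$. The first identity in (3.5) gives

$$\xi_k\tilde v(\xi_k)=v^0-\Pi U_k^*\tilde w,\qquad k\in\mathbb Z.\tag{3.7}$$

By the Plancherel and Parseval identities, and since $H$ is block diagonal,

$$F=\frac1{2\pi}\int_{-\pi}^\pi\sum_{k\in\mathbb Z}\|\tilde v(\xi_k)\|_A^2\,d\phi,\qquad\Sigma=\frac1{2\pi}\int_{-\pi}^\pi\langle H\tilde w,\tilde w\rangle\,d\phi.\tag{3.8}$$

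The function $\psi(t)=\sum_{n\ge0}e^{-\xi(n+t)}v(n+t)$ is piecewise smooth on $[0,1)$, and its Fourier coefficients are $\tilde v(\xi_k)$. At $t_j$, its Fourier series converges to the mean of the two one-sided limits. Moreover,

$$T_j\big(v(n+t_j-0)+v(n+t_j+0)\big)=(2I-R_jA_j)w_j^n.$$

Applying $T_j$ to the Fourier series at $t_j$, for each $j$, we find

$$H\tilde w=2\sum_{k\in\mathbb Z}U_k\Pi^*\tilde v(\xi_k).$$

Substitute (3.7) in the terms with $k\ne0$ and use Lemma 2.3. The result is

$$2\Pi^*\tilde v(\xi)=(H-iC)\tilde w-\xi\sum_{k\ne0}r_kG_k\tilde w-B\Pi^*v^0,\tag{3.9}$$

where

$$B=\sum_{k\ne0}\frac{2U_k}{\xi_k}=\operatorname{diag}(1-2t_j)-\xi\sum_{k\ne0}r_kU_k.$$

Here we used $\sum_{k\ne0}e^{2\pi ikt}/(\pi ik)=1-2t$ for $0<t<1$. By (2.8), $\|B\|\le1+|\xi|/4\le2$.

*Step 3. An estimate at each frequency.* Write

$$a=\|\tilde v(\xi)\|_A,\qquad b=\|\tilde w\|,\qquad y=\|\Pi^*\tilde v(\xi)\|,\qquad N=\|(H-iC)\tilde w\|.$$

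Then

$$2y\le N+\tfrac14\Lambda|\xi|b+2\sqrt\Lambda,\qquad|\xi|a^2\le a+by,\qquad a^2\le K_0y^2.\tag{3.10}$$

The first inequality follows from (3.9). The second follows by taking the inner product of (3.7), for $k=0$, with $\tilde v(\xi)$. The third is part of (2.2).

We claim that

$$4a^2\le K_0\big(N+\tfrac52\sqrt\Lambda\big)^2+\Lambda b^2.\tag{3.11}$$

This is clear if $4a^2\le\Lambda b^2$. Otherwise put $\vartheta=\Lambda b^2/(4a^2)<1$. By the second inequality in (3.10),

$$\tfrac14\Lambda|\xi|b\le\frac{\Lambda b}{4a}+\vartheta y\le\tfrac12\sqrt\Lambda+\vartheta y.$$

The first inequality now gives $(2-\vartheta)y\le N+\frac52\sqrt\Lambda$. Hence

$$4a^2-\Lambda b^2=4(1-\vartheta)a^2\le K_0(2-\vartheta)^2y^2\le K_0\big(N+\tfrac52\sqrt\Lambda\big)^2,$$

as claimed.

For the remaining harmonics, (3.7) and (2.8) give

$$\sum_{k\ne0}\|\tilde v(\xi_k)\|_A^2\le\tfrac14\big(\sqrt\Lambda\,b+1\big)^2.$$

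Combining this with (3.11), the triangle inequality in $\mathbb R^3$, and Lemma 3.1, we obtain

$$\begin{aligned}\Big(\sum_{k\in\mathbb Z}\|\tilde v(\xi_k)\|_A^2\Big)^{1/2}&\le\Big(\frac{K_0N^2}4+\frac{\Lambda b^2}2\Big)^{1/2}+\Big(\frac{25\kappa}{16}+\frac14\Big)^{1/2}\\&\le\sqrt{\tau\langle H\tilde w,\tilde w\rangle}+\sqrt{2\kappa}.\end{aligned}$$

*Step 4. Conclusion.* By (3.8) and Minkowski's inequality, $\sqrt F\le\sqrt{\tau\Sigma}+\sqrt{2\kappa}$. By (3.6), $\sqrt\Sigma\le1+\sqrt{\delta F}$. Since $\delta\tau<1$, it follows that

$$\sqrt\Sigma\le\frac{1+\sqrt{2\kappa/\tau}}{1-\sqrt{\delta\tau}}.\tag{3.12}$$

Suppose that $\tau_E>\tau$, and take for $v^0$ an eigenvector whose eigenvalue has modulus $\rho$. Then $\Sigma\ge(1-\rho^2)/(1-e^\delta\rho^2)$. This tends to infinity as $\delta\uparrow1/\tau_E$, while the right side of (3.12) stays bounded. Therefore $\tau_E\le\tau$, and (3.12) holds for all $\delta\in(0,1/\tau)$ and all unit vectors $v^0$.

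By (3.5), $\|E_J^nv^0\|_A^2\le e^{-\delta n}\Sigma$. Put $x=n/(2\tau)$ and choose $\delta\tau=x/(1+x)$. Then

$$1-\sqrt{\delta\tau}\ge\frac1{2(1+x)},\qquad e^{-\delta n/2}\le e^{1-x}.$$

Thus

$$\|E_J^n\|_A\le2e\big(1+\sqrt{2\kappa/\tau}\big)(1+x)e^{-x}.$$

By (3.3), $2\kappa/\tau\le12\sqrt3$, so the constant in front is less than $31$. □

### 3.2. On the size of the cotangent sums

**LEMMA 3.4.** *We have*

$$s\le\frac\Lambda\pi(1+\ln p),\qquad s\le\hat s\le s+\frac{2\Lambda}\pi.$$

*If $p\le\nu$, then also $s\ge\frac\Lambda\pi(\ln p-1)$.*

*Proof.* On $(0,\pi/2]$ we have $1/x-2/\pi\le\cot x\le1/x$. Also, $\gamma_k/\Lambda$ is the length of $[k-1,k]\cap[0,p]$. Comparison with $1+\int_1^pdx/x$ gives the first bound.

If $p\le\nu$, comparison with $\int_0^pdx/(1+x)$ gives

$$s\ge\frac\Lambda\pi\ln(1+p)-\frac{2\omega_1}\pi,$$

and in this case $2\omega_1\le\Lambda$.

Finally, $\hat c_1\ge c_1\ge\hat c_2\ge\dots\ge c_\nu\ge0$. Hence $0\le\hat s-s\le\Lambda\hat c_1/J\le2\Lambda/\pi$. □

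*Remark 3.1.* A known value of $K_1$ can still be used. Its definition [15, (4.3)] implies $\|L\|\le K_1$ and $\lambda_{\max}(T)\le K_1$. Hence $\|\hat C\|\le2K_1$ and

$$H+\hat CH^{-1}\hat C\le\frac{4(1+K_1^2)}hI.$$

Theorem 3.2 therefore holds with $\hat\Gamma$ replaced by $\min\{\hat\Gamma,4(1+K_1^2)\}$. Take $\Lambda=\lambda_{\max}(T)$. For $K_0\ge\frac14$, the modified constant satisfies

$$h\big(\hat\tau+\tfrac12\big)\le K_0(1+K_1^2)+\tfrac14K_1+1\le K_0(1+K_1)^2,$$

so this form of the theorem contains (1.2).

**Bibliographic comments.** The estimates in [5], [8], [9], [13], [18] proceed through the norm of a triangular part of $G$, one sweep at a time. Theorem 3.2 refines that approach by using both constraints in (2.5). Exponentially weighted energy estimates such as the one in Theorem 3.3 are customary in control theory; see [6] for their use with iterative methods.

For exact solvers and no upper spectral information, that is, $\omega_0=\omega_1=1$ and $\Lambda=J$, we have $\hat\Gamma=\sin^{-2}(\pi/(2J))$. In this case Feshchenko [3] obtained the same coefficient for one sweep and proved it optimal. Since $\Gamma=\sin^{-2}(\pi/J)$ is smaller, the factor in front of the exponential in (3.2) cannot be replaced by $1$.

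Exact variational formulas for an individual decomposition are given in [16] and, for composite quadratic problems, in Park [11].

## 4. Extremal decompositions

We now construct methods in which the harmonics $G_k$ act on one vector as prescribed scalars.

### 4.1. Circulant methods

Let $g=(g_0,\dots,g_{J-1})$ have nonnegative entries and mean $\omega\in(0,2)$. Let $\mathcal V$ be the space of complex vectors indexed by $\{k:g_k>0\}$, and let $A=I$. Define

$$\varphi_j=\Big(\sqrt{\frac{g_k}{J\omega}}\;\epsilon^{kj}\Big)_k,\qquad\mathcal V_j=\mathbb C\varphi_j,\qquad R_j=\omega I.$$

We call this the *circulant method* generated by $g$. It may also be regarded as a real method with two-dimensional subspaces. Doing so only adds complex conjugates to the spectra.

**LEMMA 4.1.** *For the circulant method, $T$ is diagonal and its entries are the positive $g_k$. The decomposition is direct if all $g_k$ are positive. If $\zeta\ne0$, $\zeta^J\ne1$, and*

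$$\frac1J\sum_{k=0}^{J-1}\frac{g_k}{1-\epsilon^k\zeta}=1,\tag{4.1}$$

*then $\zeta^J$ is an eigenvalue of $E_J$.*

*Proof.* The $\varphi_j$ are unit vectors and $T_j=\omega\varphi_j\varphi_j^*$. Summing over $j$ gives the first assertion. In particular, the $\varphi_j$ span $\mathcal V$, and they form a basis when $\dim\mathcal V=J$.

In the orthonormal basis of $\mathcal W$ given by the vectors $\sqrt\omega\,\varphi_j$, the entries of $G$ are $J^{-1}\sum_kg_k\epsilon^{k(l-j)}$. Thus $G_k\mathbf1=g_k\mathbf1$, where $\mathbf1=(1,\dots,1)^t$. By (4.1), the operator (2.6) annihilates $\mathbf1$. □

**LEMMA 4.2.** *Suppose that $g_0=\lambda$, that $0\le g_k\le\Lambda$ for all $k$, and that $g$ has mean $\omega_1$. Put $\sigma=J^{-1}\sum_{k=1}^{J-1}g_k\cot(k\pi/J)$. Then the circulant method satisfies*

$$\tau_E\ge\frac{K_0(h^2+\sigma^2)-2\Lambda}{4h}.$$

*Proof.* Let $M=|h-i\sigma|$. We may assume $M^2>2\lambda\Lambda$, since otherwise the right side is not positive.

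Extend $g$ periodically and write $\zeta=e^{\xi/J}$ with $0<|\xi|<\pi$. We have

$$\sum_{l\in\mathbb Z}\frac2{\xi_{k+lJ}}=\frac1J\coth\frac{\xi_k}{2J}=\frac1J\Big(1-\frac2{1-\epsilon^k\zeta}\Big).$$

Therefore (4.1) is equivalent to

$$h+\sum_{k\in\mathbb Z}\frac{2g_k}{\xi_k}=0.\tag{4.2}$$

By Lemma 2.3, this is in turn equivalent to

$$2\lambda+(h-i\sigma)\xi=\xi^2r(\xi),\qquad r(\xi)=\sum_{k\ne0}g_kr_k.\tag{4.3}$$

The function $r$ is analytic in $|\xi|<\pi$, and $|r|\le\Lambda/4$ there.

The circle $|\xi|=4\lambda/M$ has radius less than $2\sqrt2<\pi$. On this circle the left side of (4.3) has modulus at least $2\lambda$, while the right side has modulus at most $4\lambda^2\Lambda/M^2<2\lambda$. By Rouché's theorem, (4.3) has a root with $0<|\xi|<4\lambda/M$. For this root,

$$\frac{2\lambda}{|\xi|}\ge M-\frac{\lambda\Lambda}M>0,\qquad\text{so that}\qquad\frac{4\lambda^2}{|\xi|^2}\ge M^2-2\lambda\Lambda.$$

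Taking real parts in (4.2) shows that $\operatorname{Re}\xi<0$ and

$$\frac h{-2\operatorname{Re}\xi}=\sum_{k\in\mathbb Z}\frac{g_k}{|\xi_k|^2}\ge\frac\lambda{|\xi|^2}\ge\frac{K_0M^2-2\Lambda}4.$$

By Lemma 4.1, $e^\xi$ is an eigenvalue of $E_J$. Hence $\tau_E\ge1/(-2\operatorname{Re}\xi)$. □

### 4.2. Sharpness of the estimates

Let $\tau_*$ be the supremum of $\tau_E$ over all admissible methods, in all dimensions.

**THEOREM 4.3.** *Assume that $J\omega_1/\lfloor J/2\rfloor\le\Lambda\le J\omega_1$ and $K_0\Lambda\ge3$. Then*

$$\tau_*\ge\frac{K_0(h^2+s^2)-3\Lambda}{4h}.\tag{4.4}$$

*If in addition $\omega_0=\omega_1$ or $\mu s\ge2-\omega_1$, then*

$$\tau-\frac{5\Lambda}{4(2-\omega_1)}\le\tau_*\le\tau.\tag{4.5}$$

*Proof.* The assumptions give $m\le\nu$, $\sum_{k\le m}\gamma_k=J\omega_1$ and $\Lambda\ge3\lambda$. Start with $g_0=\lambda$, $g_k=\gamma_k$ for $1\le k\le m$, and $g_k=0$ for $k>m$. Then make one of the following changes.

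- If $\gamma_m\ge2\lambda$, set $g_m=\gamma_m-\lambda$.
- If $\gamma_m<2\lambda$, then $m\ge2$; set $g_m=\lambda$ and $g_{m-1}=\Lambda+\gamma_m-2\lambda$.

In both cases $g$ has mean $\omega_1$ and its nonzero entries lie in $[\lambda,\Lambda]$. By Lemma 4.1, the circulant method is admissible.

Let $l=\max(m-1,1)$. In both cases

$$s-\sigma\le\frac{2\lambda c_l}J\le\frac{2\lambda}{\pi l}.$$

By Lemma 3.4, $s\le\Lambda m/\pi\le2\Lambda l/\pi$. Therefore

$$s^2-\sigma^2\le2s(s-\sigma)\le\frac8{\pi^2}\lambda\Lambda<\lambda\Lambda,$$

and Lemma 4.2 gives (4.4). Under either additional hypothesis, $\Gamma=h^2+s^2$. Then (4.5) follows from (4.4) and Theorem 3.3. □

If $\Lambda>2\omega_1$ is fixed and $J\to\infty$, then $\mu\to\cot(\pi\omega_1/\Lambda)>0$ and $s\to\infty$. The condition $\mu s\ge2-\omega_1$ therefore holds for all large $J$.

**COROLLARY 4.4.** *Fix $K_0,\Lambda,\omega_0,\omega_1$ with $\Lambda>2\omega_1$ and $K_0\Lambda\ge3$. As $J\to\infty$, both $\tau_*$ and the supremum of $(1-\|E_J\|_A^2)^{-1}$ over admissible methods are*

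$$\frac{K_0\Lambda^2}{4\pi^2(2-\omega_1)}\ln^2J+O(\ln J).$$

*Proof.* By Theorem 3.2,

$$\tau_E\le\frac1{1-\rho(E_J)^2}\le\frac1{1-\|E_J\|_A^2}\le\hat\tau+\frac12.$$

Now use (4.4) and Lemma 3.4. □

*Remark 4.1.* Overlap is not needed to attain the coefficient of $K_0$ in (4.4). Suppose that $p\le\nu$ and $\lambda<\omega_1$. Put $\gamma_k=0$ for $k=0$ and for $k>\nu$, and take

$$g_k=\lambda+(1-\lambda/\omega_1)\gamma_k.$$

These numbers lie in $[\lambda,\Lambda]$ and have mean $\omega_1$. They generate an admissible method with a direct decomposition, to which Lemma 4.2 applies with $\sigma=(1-\lambda/\omega_1)s$.

### 4.3. Direct decompositions

When the decomposition is direct, the circulant methods account for every nonzero eigenvalue.

If $\omega_0=\omega_1=\omega$ and $\lambda<\omega<\Lambda$, put $q=J(\omega-\lambda)/(\Lambda-\lambda)$ and define

$$g_k(t)=\lambda+(\Lambda-\lambda)\,\big|[k,k+1]\cap[t,t+q]\big|,\qquad0\le t\le1.\tag{4.6}$$

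The intervals are arcs of the circle $\mathbb R/J\mathbb Z$, and $|\cdot|$ denotes length.

**THEOREM 4.5.** *Consider the admissible methods for which $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_J$, and let*

$$\mathcal P=\Big\{g\in[\lambda,\Lambda]^J:\ \omega_0\le\frac1J\sum_kg_k\le\omega_1\Big\}.$$

(a) *A number $z\ne0$ is an eigenvalue of $E_J$ for some such method if and only if $z=\zeta^J$, where $\zeta$ solves* (4.1) *for some $g\in\mathcal P$.*

(b) *If $\omega_0=\omega_1=\omega$ and $\lambda<\omega<\Lambda$, the largest value of $\rho(E_J)$ over these methods is*

$$\rho_*=\max\Big(\{0\}\cup\big\{|\zeta|^J:\ \zeta\text{ solves (4.1) with }g=g(t)\text{ for some }t\in[0,1]\big\}\Big).$$

*It is attained by one of the circulant methods generated by* (4.6).

*Proof.* (a) Sufficiency follows from Lemma 4.1. Conversely, let $z=\zeta^J\ne0$ be an eigenvalue. By Theorem 3.2, $z\ne1$. Let $x$ be a unit null vector of (2.6), and put $g_k=\langle G_kx,x\rangle$. Then (4.1) holds.

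Since $\Pi$ is invertible, $G$ and every $G_k$ have the same spectrum as $T$. Thus $\lambda\le g_k\le\Lambda$. By (2.5), the mean of $g$ is $\langle Dx,x\rangle\in[\omega_0,\omega_1]$.

(b) The error operator of the circulant method depends continuously on $g$ in the compact set $\mathcal P$. By (a) and Lemma 4.1, the supremum of $\rho(E_J)$ over the class is therefore attained. Call it $\bar\rho$. Each $g(t)$ belongs to $\mathcal P$, so every number in the displayed set is at most $\bar\rho$. It remains to show that $\bar\rho$ belongs to this set, and we may assume $\bar\rho>0$.

By (a), there are $g\in\mathcal P$ and a root $\zeta$ of (4.1) with $|\zeta|^J=\bar\rho<1$. Put $a_k=(1-\epsilon^k\zeta)^{-1}$. The convex set

$$\mathcal Z(\zeta)=\Big\{\frac1J\sum_kg_k'a_k:\ g'\in\mathcal P\Big\}\subset\mathbb C$$

contains $1$. If $1$ were an interior point, it would lie strictly inside a triangle with vertices in $\mathcal Z(\zeta)$. By continuity, $1\in\mathcal Z((1+\eta)\zeta)$ for small $\eta>0$. By (a), this would contradict the maximality of $\bar\rho$.

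Hence $\mathcal Z(\zeta)$ has a supporting line at $1$. That is, for some $\alpha\ne0$, the vector $g$ maximizes $\sum_kg_k'\ell_k$ over $g'\in\mathcal P$, where $\ell_k=\operatorname{Re}(\alpha a_k)$.

Let $\ell=\min\{\ell_k:g_k>\lambda\}$. Then $g_k=\lambda$ whenever $\ell_k<\ell$. Also $g_k=\Lambda$ whenever $\ell_k>\ell$, since otherwise a transfer of mass to the index $k$ would increase the sum.

The points $a_k$ are images of the roots of unity under a Möbius map whose pole is off the unit circle. They are therefore distinct and lie in cyclic order on a circle. It follows that the indices with $\ell_k\ge\ell$ form a cyclically consecutive run, with equality possible only at its ends.

Thus $g$ equals $\lambda$ outside the run and $\Lambda$ inside it, except possibly at the two ends. Since its mean is $\omega$, it is a cyclic shift of some $g(t)$. A cyclic shift multiplies the roots of (4.1) by a power of $\epsilon$, which leaves their moduli unchanged. □

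**Bibliographic comments.** Toeplitz matrices were used as slow examples in [8], and matrices with constant off-diagonal entries in [13]. Without spectral constraints, related exact descriptions are known. Swartworth et al. [14] found the union of the numerical ranges of products of a given number of projections, and Pratapsi et al. [12] showed that circulant Gram matrices produce all Bargmann invariants. The reduction in Theorem 4.5(b) is in the spirit of the edge theorem of Bartlett, Hollot and Huang [1]. We know of no earlier exact result under the two-sided constraint (2.1) for general $J$.

## 5. Gauss–Seidel and SOR

Let $\mathcal A$ be an SPD matrix partitioned into $J\times J$ blocks, $J\ge3$, and let $\mathcal D$ be its block diagonal part. In this section, $K_0$ and $\Lambda\le J$ are such that

$$\operatorname{spec}(\mathcal D^{-1}\mathcal A)\subset[K_0^{-1},\Lambda],\tag{5.1}$$

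and $s$ is computed from (3.1) with $\omega_1=1$.

Block SOR is the SSC method for the coordinate decomposition with relaxed exact solvers, and $T=\omega\mathcal D^{-1}\mathcal A$. Every direct decomposition with such solvers takes this form in a suitable basis. Hence, when $K_0^{-1}<1<\Lambda$, Theorem 4.5(b) applied to the interval $[\omega/K_0,\omega\Lambda]$ gives the exact worst-case convergence factor of block SOR under (5.1). Real blocks of order two suffice to attain it.

For Gauss–Seidel, Theorem 3.3 and Lemma 3.4 give (3.2) with

$$\tau=\frac{K_0(1+s^2)}4+\frac\Lambda2\le\frac{K_0}4\Big(1+\frac{\Lambda^2}{\pi^2}\Big(1+\ln\frac J\Lambda\Big)^2\Big)+\frac\Lambda2.$$

*Example 5.1.* Take point Gauss–Seidel with $J=10^6$ and $\Lambda=2$. The time constant supplied by (1.3) is $441K_0$. The bound $K_0\Lambda^2(2+\pi^{-1}\ln J)^2$ of [13] is about $164K_0$. The formula above gives $\tau\le21K_0+1$.

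The theory also yields a relaxation parameter that is asymptotically optimal in the worst case as $K_0\to\infty$.

**THEOREM 5.1.** *Assume* (5.1). *Block SOR with*

$$\omega=\frac2{1+\sqrt{s^2+2\Lambda/K_0}}$$

*satisfies*

$$\rho(E_J)\le\exp\Big(-\frac1{\sqrt{K_0^2s^2+2K_0\Lambda}}\Big).$$

*Conversely, suppose that $\Lambda\ge J/\lfloor J/2\rfloor$, $K_0>1$ and $(K_0-1)^2s^2>2K_0\Lambda$. Then there is a matrix satisfying* (5.1) *for which, for every $\omega\in(0,2)$,*

$$\rho(E_J)\ge\exp\Big(-\frac1{\sqrt{(K_0-1)^2s^2-2K_0\Lambda}}\Big).$$

*Proof.* Relaxation replaces $K_0,\Lambda,s$ by $K_0/\omega,\omega\Lambda,\omega s$. With $\beta=(2-\omega)/\omega$, Theorem 3.3 gives

$$\tau_E\le\frac{K_0}4\Big(\beta+\frac{s^2+2\Lambda/K_0}\beta\Big).$$

The stated $\omega$ minimizes the right side, and the first assertion follows.

For the converse, use the example of Remark 4.1. Its weights are proportional to $\omega$, so its subspaces do not depend on $\omega$. Lemma 4.2 and the arithmetic–geometric mean inequality give

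$$\tau_E\ge\frac{K_0}4\Big(\beta+\frac{(1-K_0^{-1})^2s^2-2\Lambda/K_0}\beta\Big)\ge\frac12\sqrt{(K_0-1)^2s^2-2K_0\Lambda}.\qquad\square$$

**Bibliographic comments.** The case of two blocks is covered by Young's theory [17]. Oswald [8] proved that the optimally relaxed convergence factor is at most $1-1/(\alpha_J\kappa)$ with $\alpha_J$ of order $\log J$, and that this order is sharp. For the block problem with $J/\lfloor J/2\rfloor\le\Lambda\le J$, Theorem 5.1 identifies the best constant in the limit $K_0\to\infty$ as $s/\Lambda$.
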